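# The Complexity of Safety Verification for Partially Observable Stochastic Hybrid Systems in Dimensions One and Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Point-based methods approximate the maximal safety probability of a partially observable stochastic hybrid system, and are expected to be efficient when the continuous state has low dimension. We determine when this expectation holds for switched affine systems with Gaussian noise, linear sensors, finitely many inputs, box-shaped safe sets, and observed modes whose transitions do not depend on the continuous state. Let $N$ bound the horizon, the inverse accuracy, the numbers of modes and inputs, and all numerators and denominators in the data. In dimension one, a deterministic point-based algorithm returns a near-optimal controller and certified two-sided bounds in time $\exp(O(\log^3N))$, with no stability, mixing or observability assumption. The exponent 3 is optimal. Some instances have $\exp((\log N)^{3-o(1)})$ well-separated reachable sufficient statistics, and under the Exponential Time Hypothesis no algorithm runs in time $\exp((\log N)^{3-c})$ for any $c>0$. In dimension two the problem is PSPACE-hard. The lower bounds use a growing number of modes and inverse polynomial accuracy.

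## I. Introduction

Safety verification for a stochastic hybrid system asks for the largest probability with which a controller can keep the state inside a given set over a finite horizon [1]. When the state is measured exactly, gridding [2] answers this question in polynomial time in every fixed dimension. The dimension is then the main computational obstacle.

Noisy measurements add a second obstacle. The controller must track the law of the current state jointly with the event that the whole past trajectory was safe [3], [4]. This sufficient statistic is not Gaussian, even when the ordinary posterior is given by a Kalman filter. Lesser and Oishi [5] extended point-based value iteration (PBVI) [6] to this statistic. They bounded the error by the horizon times the covering radius of the sampled statistics, solved a scalar thermostat problem, and judged the approach suitable for systems of low dimension. Their later work [7] bounds the discretization errors. These results leave open how many statistics are needed, and whether another method could do much better. To our knowledge, the available worst-case running times are exponential in a power of the horizon, the inverse accuracy or the inverse noise level, even for a scalar state.

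The theory of partially observable Markov decision processes (POMDPs) does not settle the matter. General POMDPs are PSPACE-hard to solve or approximate [8], [9], but the reductions use large unstructured hidden states. Small covering numbers make planning efficient [10], provided that one can bound them. Quasi-polynomial planning is possible under an observability condition on the sensor [11], and finite memory suffices under filter stability conditions [12]. However, the observability constant of a Gaussian sensor tends to zero as the state grid is refined, and stability constants are not uniform in the noise level. For linear systems, controllers with guaranteed performance can be synthesized [13], which is a different task from approximating the optimum.

This paper determines the complexity of the problem for switched Gaussian systems with observed modes, state-independent switching and box-shaped safe sets. The class contains the example of [5]. With $N$ the size parameter of Problem 1 below, we make three contributions.

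First, in dimension one, every sufficient statistic is a Gaussian density times a function from a universal class of metric entropy $O(\log^3(1/\eta))$. The class does not depend on the system or the horizon. This gives a certified PBVI algorithm with running time $\exp(O(\log^3N))$.

Second, the exponent 3 cannot be lowered. This holds unconditionally for the covering number, and under the Exponential Time Hypothesis (ETH) for the running time of any algorithm. The proof stores $(\log N)^{3-o(1)}$ bits in the law of a random walk killed at a moving barrier, and reads them back through the safety probability.

Third, in dimension two the problem is PSPACE-hard, already for a square safe set and two inputs.

In all the hard instances, the ordinary posterior of the state is a Gaussian determined by the current mode. Any additive cost therefore reduces to a finite Markov decision process, and the hardness comes from the multiplicative cost.

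Section II states the problem. Section III gives the algorithm in dimension one, and Section IV the matching lower bound. Section V treats dimension two. Section VI returns to the thermostat, and Section VII concludes.

## II. Background

### A. Reachability for Switched Gaussian Systems

We write $\phi(x;\mu,\Sigma)$ for the Gaussian density and $\gamma$ for the standard Gaussian measure.

**Definition 1.** A *switched Gaussian system* of dimension $n$ has a finite mode set $\mathcal Q$ and a finite input set $\mathcal U$, and evolves by

$$
q_{t}\sim T_q(\cdot\mid q_{t-1},u_{t-1}),\qquad
x_{t}=A_{q_t}x_{t-1}+f_{q_t}+s_{q_t}v_t,\qquad
y_t=C_{q_t}x_t+w_t .
$$

Here $x_t,y_t\in\mathbb R^n$, the noises $v_t,w_t$ are independent standard Gaussian vectors, and $s_q>0$. The mode $q_0$ is given, and $x_0$ has density $\rho=\phi(\cdot;\mu_0,s_0^2I)$ with $s_0>0$. A policy chooses $u_t$ from the history $h=(q_0;q_1,y_1,\dots,q_t,y_t)$.

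Coefficients that depend on the input are included by storing the last input in the mode. For each mode, let $K_q\subset\mathbb R^n$ be a closed bounded box, possibly empty. Define

$$
r_K(\pi)=\mathbb P^\pi[x_t\in K_{q_t}\text{ for }t=0,\dots,T],\qquad V^*=\sup_\pi r_K(\pi).
$$

**Problem 1.** Given a switched Gaussian system, boxes $K_q$, a horizon $T\ge1$ and $\epsilon\in(0,1)$, compute $V^*$ to within $\epsilon$. The instance has *size* $N\ge2$ if $|\mathcal Q|,|\mathcal U|,T,1/\epsilon\le N$ and all data are fractions whose numerators and denominators are at most $N$ in absolute value.

This convention amounts to writing the data in unary. It is the convention under which gridding solves the fully observed problem in time $N^{O(1)}$ for fixed $n$.

### B. The Sufficient Statistic

Mode transitions do not depend on $x$. Hence, under any policy, the law $G_h$ of $(x_0,\dots,x_t)$ given $h$ is Gaussian, with density proportional to

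$$
\rho(x_0)\prod_{i=1}^t\phi(x_i;A_{q_i}x_{i-1}+f_{q_i},s_{q_i}^2I)\,\phi(y_i;C_{q_i}x_i,I). \tag{1}
$$

We use the statistic of [3], [4] in the form

$$
\sigma_h(x)\,dx=G_h[x_t\in dx,\ x_i\in K_{q_i}\text{ for all }i\le t].
$$

Its mass is at most one. Let $p_h(y\mid q')$ be the Gaussian predictive density of the next observation, given the next mode $q'$. The dynamic program [4], [5] is $V_T(q,\sigma)=\|\sigma\|_1$ and

$$
V_t(q_t,\sigma_h)=\max_u\sum_{q'}T_q(q'\mid q_t,u)\int p_h(y\mid q')\,V_{t+1}(q',\sigma_{hq'y})\,dy. \tag{2}
$$

Each policy from time $t$ onward has an $\alpha$-function with values in $[0,1]$, its probability of remaining safe from a given state. The function $V_t(q,\cdot)$ is the supremum of the corresponding maps $\sigma\mapsto\langle\alpha,\sigma\rangle$, so it is 1-Lipschitz in $L^1$.

### C. Hard Problems

We use two known results.

*Fact 1.* Under ETH, 3-colorability of graphs with $\nu$ vertices and maximum degree four cannot be decided in time $2^{o(\nu)}$. This follows from sparsification [14] and the linear-size reductions of [15].

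*Fact 2.* Consider a 3-CNF formula whose variables are set in a fixed order, each either by a fair coin or by a player who sees all earlier values. It is PSPACE-hard to distinguish formulas that the player can satisfy with probability one from those that no strategy satisfies with probability above $1/2$. This follows from the public-coin protocol for PSPACE [16] and the Cook–Levin theorem. See [17] for a stronger statement.

Our hard instances have $C_q=0$. They remain hard with a weak measurement $C_q=cI$ of the full state, for a suitable $c=N^{-O(1)}$. Indeed, coupling the observations until the first exit shows that this change alters each $r_K(\pi)$ by at most $Tc\max_{q}\max_{x\in K_q}|x|$.

## III. Point-Based Value Iteration in Dimension One

Throughout this section $n=1$.

### A. Properties of the Sufficient Statistic

Let $W$ be a standard Brownian motion. A *corridor function* is a function

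$$
g(z)=c\,\mathbb P\big[z+W_{\tau_i}\in[l_i,r_i]\text{ for all }i\big],
$$

where $c\in[0,1]$ and there are finitely many constraints, at arbitrary times $\tau_i\ge0$. By Brownian scaling, this class is closed under invertible affine changes of $z$.

**Lemma 1.** *For every history, $\sigma_h=\phi(\cdot;\mu_h,\varsigma_h^2)\,g_h$, where $\mu_h$ and $\varsigma_h^2$ are the Kalman mean and variance and $g_h$ is a corridor function.*

*Proof.* Put $g_h(x)=G_h[x_i\in K_{q_i}\ \forall i\le t\mid x_t=x]$. By (1), $G_h$ is the law of a Gaussian Markov chain. Read backward, the chain has the form $x_i=a_ix_{i+1}+b_i+c_i\zeta_i$, with $\zeta_i$ independent standard Gaussians that are independent of $x_t$.

Suppose that $a_i,\dots,a_{t-1}$ are nonzero. Then $x_i/(a_i\cdots a_{t-1})$ equals $x_t$, plus a constant, plus

$$
\sum_{j=i}^{t-1}\frac{c_j\zeta_j}{a_j\cdots a_{t-1}}.
$$

These partial sums have the joint law of a Brownian motion at suitable times, and the constraint on $x_i$ remains an interval constraint. If some $a_i$ vanishes, take the largest such $i$. Then $(x_0,\dots,x_i)$ is independent of the later states and contributes the constant $c$. ∎

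The next proof combines meshes graded toward singular points [18] with the analyticity of Gaussian convolutions, as used in entropy bounds for normal mixtures [19]. Its main observation is that each spatial scale has only two singular points, however many constraints there are.

**Lemma 2.** *For $0<\eta\le1/2$, the corridor functions can be covered by $\exp(O(\log^3(1/\eta)))$ balls of radius $\eta$ in $L^1(\gamma)$.*

*Proof.* It suffices to achieve radius $O(\eta)$. Let $L=\lceil\log_2(1/\eta)\rceil$ and $\lambda=2\sqrt L$, so that

$$
\mathbb P\Big[\sup_{\tau\le1}|W_\tau|>\lambda\Big]\le2e^{-2L}\le\eta. \tag{3}
$$

Fix a corridor function $g$. For $j=0,\dots,2L$, put $h_j=2^{-j}$, and call constraint $i$ *early* if $\tau_i\le h_j^2$ and *late* otherwise. Let $l^{(j)}$ be the largest $l_i$ and $r^{(j)}$ the smallest $r_i$ among the early constraints. Let $E_j$ be the union of the two closed intervals of half-length $\lambda h_j$ centered at these points. If there are no early constraints, take $l^{(j)}=-\infty$, $r^{(j)}=\infty$ and $E_j=\emptyset$. Finally, let $g_j$ be $c$ times the probability of the late constraints.

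Suppose that $z\notin E_j$ and $\sup_{\tau\le h_j^2}|W_\tau|\le\lambda h_j$. Then the early constraints all hold if and only if $l^{(j)}\le z\le r^{(j)}$. By (3) and scaling,

$$
\big|g(z)-\mathbf 1[l^{(j)}\le z\le r^{(j)}]\,g_j(z)\big|\le\eta\qquad(z\notin E_j). \tag{4}
$$

By the Markov property at time $h_j^2$, the function $g_j$ is the convolution of $\phi(\cdot;0,h_j^2)$ with a function taking values in $[0,1]$. It is therefore entire, and $|g_j(a+\mathrm ib)|\le e^{b^2/(2h_j^2)}$. On an interval of half-length $2\lambda h_j$, expand $g_j$ about the midpoint and apply Cauchy's estimate on the circle of radius $4\lambda h_j$. The Taylor polynomial of degree $48L$ has error at most $e^{32L}2^{-48L}\le\eta$.

Put $E_{-1}=[-\lambda,\lambda]$. Cut this interval at the centers and endpoints of all the intervals that make up $E_0,\dots,E_{2L}$. This gives $O(L)$ pieces. For a piece outside $E_{2L}$, let $j\ge0$ be the first index for which the piece is outside $E_j$. The piece lies in one of the intervals of $E_{j-1}$, whose half-length is at most $2\lambda h_j$. By (4), on this piece $g$ is within $2\eta$ of a polynomial of degree at most $48L$, which is therefore bounded by 2 there. The pieces inside $E_{2L}$ and the complement of $E_{-1}$ have total $\gamma$-measure $O(\eta)$.

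Shrink the pieces so that their endpoints lie on a grid of mesh $\eta/L$, and use the value zero elsewhere. This costs a further $O(\eta)$. There are $\exp(O(L^2))$ choices for the endpoints. On each piece, the admissible polynomials form a ball of radius 2 in a normed space of dimension $48L+1$. That ball has an $\eta$-net of size $(1+4/\eta)^{48L+1}=\exp(O(L^2))$. Taking the product over the $O(L)$ pieces proves the lemma. ∎

**Theorem 1.** *For a scalar instance of size $N$ and $0<\eta\le1/2$, the set of all statistics $\sigma_h$, over histories of every length, can be covered by $(N/\eta)^{O(1)}\exp(O(\log^3(1/\eta)))$ balls of radius $\eta$ in $L^1$. The implied constants are absolute.*

*Proof.* The Kalman update gives $\varsigma_h^{-2}\le2N^2$. The statistic is supported in $[-N,N]$, so its mass is at most $\eta$ unless $\varsigma_h\le N/\eta$ and $|\mu_h|\le N+N/\eta^2$. The Gaussian densities in this parameter range have an $\eta/2$-net in $L^1$ consisting of $(N/\eta)^{O(1)}$ Gaussian densities. Since $0\le g_h\le1$, replacing the Gaussian factor in Lemma 1 by a net point changes $\sigma_h$ by at most $\eta/2$. For each net point, standardize the variable and apply Lemma 2 with radius $\eta/2$. ∎

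### B. Implementation

The algorithm stores histories, so that every stored point is a true statistic to which Theorem 1 applies. It never constructs the net of Lemma 2.

**Lemma 3.** *Let $h$ be a history of length at most $T$ whose observations have numerators and denominators bounded by $(N/\eta)^{O(1)}$. A step function within $\eta$ of $\sigma_h$ in $L^1$ can be computed in time $(N/\eta)^{O(1)}$.*

*Proof.* If some $K_{q_i}$ has length zero, then $\sigma_h=0$. Otherwise, on $\prod_iK_{q_i}$, the logarithm of (1) and its gradient are bounded by $(N/\eta)^{O(1)}$. Divide each interval into $(N/\eta)^{O(1)}$ equal cells and evaluate (1) at the cell centers. With enough cells, the relative error is at most $\eta/2$ at every point. The integration over $x_0,\dots,x_{t-1}$ now consists of $t$ matrix–vector products with positive entries.

The normalizing constant of (1) is a Gaussian integral with a closed form. It is at most one, and at least the integral over $\prod_iK_{q_i}$, which is at least $\exp(-(N/\eta)^{O(1)})$. Polynomially many bits of precision therefore suffice. ∎

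**Theorem 2.** *For $n=1$, a deterministic algorithm running in time $\exp(O(\log^3N))$ returns a number $\hat p$ and a finite-state controller $\hat\pi$ such that*

$$
\hat p\le r_K(\hat\pi)\le V^*\le\hat p+\epsilon .
$$

*Proof.* Put $\eta=\epsilon/(18T)$ and $Y=N^2+1/\eta$. Divide $[-Y,Y]$ into $\lceil 2Y/\eta\rceil$ equal cells $I$ with midpoints $y_I$. Since $|C_qx|\le N^2$ on the safe set,

$$
\int_{|y|>Y}p_h(y\mid q')\|\sigma_{hq'y}\|_1\,dy\le\mathbb P[|w_1|>1/\eta]\le\eta. \tag{5}
$$

The laws $G_{hq'y}$ and $G_{hq'y'}$ have the same conditional law given the last state. Their last marginals have a common variance $\varsigma^2$ with $\varsigma|C_{q'}|\le1$, and their means differ by $\varsigma^2|C_{q'}||y-y'|$. Hence

$$
\|\sigma_{hq'y}-\sigma_{hq'y'}\|_1\le|y-y'|. \tag{6}
$$

*Forward pass.* Let $\tilde\Sigma_0$ consist of the initial history $h_0$. Given $\tilde\Sigma_t$, list the children $hq'y_I$ with $h\in\tilde\Sigma_t$, and approximate their statistics by Lemma 3. Insert a child into $\tilde\Sigma_{t+1}$ unless its approximation is within $3\eta$ of that of a previously inserted child with the same last mode.

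Inserted children with the same last mode have true statistics more than $\eta$ apart. Theorem 1 thus gives $|\tilde\Sigma_t|\le\exp(O(\log^3N))$. Every child has a representative $R(h,q',I)\in\tilde\Sigma_{t+1}$ with the same last mode, at true distance at most $5\eta$. By (6),

$$
\|\sigma_{hq'y}-\sigma_{R(h,q',I)}\|_1\le6\eta\qquad(y\in I). \tag{7}
$$

*Backward pass.* For the stored histories compute $\hat V_T(h)=\|\sigma_h\|_1$ and

$$
\hat V_t(h)=\max_u\sum_{q'}T_q(q'\mid q_t,u)\sum_I p_h(I\mid q')\,\hat V_{t+1}(R(h,q',I)), \tag{8}
$$

with numerical error at most $\eta$ at each stage. The controller $\hat\pi$ has the stored histories as its states. In state $h$ it applies the input selected in (8) and moves to $R(h,q',I)$. After an observation outside $[-Y,Y]$ it applies a fixed input forever.

*Error.* Let $\alpha_h$ be the $\alpha$-function of $\hat\pi$ started in state $h$. The number $\langle\alpha_h,\sigma_h\rangle$ satisfies (2) with the selected input in place of the maximum, and with $\langle\alpha_{R(h,q',I)},\sigma_{hq'y}\rangle$ in place of $V_{t+1}$ for $y\in I$. Both $V_{t+1}$ and these linear functionals are 1-Lipschitz and bounded by the mass of their argument. In comparing either recursion with (8), one stage therefore adds $\eta$ from (5), $6\eta$ from (7), and the numerical error $\eta$. By induction, $V^*$ and $r_K(\hat\pi)$ are both within $(8T+1)\eta\le\epsilon/2$ of $\hat V_0(h_0)$. Take $\hat p=\hat V_0(h_0)-\epsilon/2$. ∎

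## IV. A Matching Lower Bound in Dimension One

Lemma 2 allows about $L$ scales, $L$ coefficients at each scale, and $L$ bits in each coefficient. We now show that a control problem can use nearly all of this information.

### A. The Safety Probability as a Quadratic Form

For finitely supported sequences on $\mathbb Z$, define

$$
B(p,p')=\sum_{s\ne t}p(s)\,p'(t)\,|s-t|^{-3/2}.
$$

A *path problem* is a layered directed graph with one source and $D$ layers of edges, in which every nonfinal vertex has one or two outgoing edges. Each edge has a real *label* and a real *weight*. A path through all the layers, with label sequence $\delta$, has *energy*

$$
\mathcal E=(\text{sum of its weights})+\tfrac12B(\delta,\delta).
$$

The problem has size $M$ if the number of edges and the absolute values of all labels and weights are at most $M$. We assume that labels and weights can be computed to any accuracy $M^{-O(1)}$ in time $M^{O(1)}$.

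**Lemma 4.** *From a path problem of sufficiently large size $M$, one can construct in time $M^{O(1)}$ a scalar instance of size $M^{O(1)}$ with the following properties. It has two inputs, $A_q=s_q=1$, $C_q=0$ and $\epsilon=M^{-63}$. One absorbing mode is unsafe, and all other modes have the same safe interval. Every policy performs as a mixture of paths, and a path of energy $\mathcal E$ has safety probability*

$$
p_*\exp\big(a_*(\mathcal E+O(1/M))\big), \tag{9}
$$

*where $p_*=\Theta(M^{-3})$ and $a_*=\Theta(M^{-59})$ are explicit. In particular, solving Problem 1 determines the maximal energy to within $O(1/M)$.*

*Proof.* Let $m=M^6$ and $H=2m+D$. Let $S_t$ be a random walk from $S_0=0$ with standard Gaussian steps, and put

$$
F(b)=\mathbb P[S_t\le b_t,\ t=1,\dots,H].
$$

We use two classical identities [20, Ch. XII]. By Sparre Andersen's theorem,

$$
\beta_j:=\mathbb P[S_1,\dots,S_j\le0]=\binom{2j}{j}4^{-j}.
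$$

Almost surely, exactly one cyclic shift of the increments of a Gaussian bridge keeps the bridge nonpositive. Hence the density at zero of $S_j$, on the event $S_1,\dots,S_{j-1}\le0$, is $\omega_j=j^{-3/2}/\sqrt{2\pi}$. The Markov property now gives, for $s<t$,

$$
F(0)=\beta_H,\qquad\partial_sF(0)=\omega_s\beta_{H-s},\qquad\partial_s\partial_tF(0)=\omega_s\omega_{t-s}\beta_{H-t}.
$$

In the window $m<s\le m+D$ we have $\omega_s=\omega_m(1+O(D/m))$ and $\beta_{H-s}=\beta_m(1+O(D/m))$. Let $c=\omega_m\beta_m/(\sqrt{2\pi}\,\beta_H)=\Theta(m^{-3/2})$. Then $\partial_sF(0)/F(0)=O(c)$, and for $s<t$ in the window,

$$
\partial_s\partial_t\log F(0)=c\big((t-s)^{-3/2}+O(D/m)\big). \tag{10}
$$

Changing $b_t$ translates the standard Gaussian vector of increments along a vector of norm at most $\sqrt2$. Differentiating the Gaussian density shows that all partial derivatives of $F$ of order at most three are $O(1)$. As $F(0)=\Theta(m^{-1/2})$, the third derivatives of $\log F$ are $O(m^{3/2})$ for $\|b\|_1\le1/m$.

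Place the labels $\delta$ in the window and set $b=\theta\delta$, with $\theta=M^{-25}$ and $b=0$ outside the window. Note that $\|\delta\|_1\le M^2$. Define the one-step terms $U_s(z)=\log F(\theta ze_s)-\log F(0)$. Taylor's theorem and (10) give

$$
\log F(\theta\delta)=\log\beta_H+\sum_sU_s(\delta_s)+c\theta^2\Big(\tfrac12B(\delta,\delta)+O(DM^4/m)+O(\theta m^3M^6)\Big). \tag{11}
$$

Both error terms are $O(1/M)$.

We now define the system. Let $x_{t-1}=S_t-b_t$ and $T=H-1$, and take the safe set to be $x\le0$ for the moment. The mode stores the time and the last two edges, so it determines the drift $b_{t-1}-b_t$. Within the window, the input selects the next edge. An edge at position $s$, with label $z$ and weight $w$, is traversed with probability

$$
\exp\big(c\theta^2w-U_s(z)-1/M\big),
$$

and otherwise the system enters the unsafe mode. This is a probability, because $|U_s(z)|=O(m^{1/2}\theta M)$ and $c\theta^2|w|$ are $o(1/M)$. Multiplying these probabilities by $F(\theta\delta)$ and using (11) gives (9), with $p_*=\beta_He^{-D/M}$ and $a_*=c\theta^2$. The observations are independent of everything else. Conditional on them, a policy follows one path until it enters the unsafe mode.

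Finally, replace the half-line by $[-M^{c'},0]$, and round the drifts and probabilities to multiples of $M^{-c'}$. Kolmogorov's inequality and a stepwise total variation bound show that, for a large constant $c'$, every safety probability changes by at most $M^{-63}$. This change is absorbed in (9). The values of $F$ needed for $U_s$ are computed by the same truncation and Lemma 3. ∎

### B. A Delay Line

We next build a short pulse whose translates interact at one prescribed distance only. Its vanishing moments will decouple different scales, as in wavelet compression of integral operators [21]. We write $\Delta$ for the forward difference.

**Lemma 5.** *There is an absolute integer constant $c_0$ with the following property. For integers $P\ge2$, $k\ge4P$ and $\ell\ge k^{c_0}$, there is a sequence $p$ supported in $(\ell/4,3\ell/4)$ such that:*

1. *$|B(p,p(\cdot-d\ell))-\mathbf 1[d=P]|\le2^{-k}$ for all integers $d\ge1$;*
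2. *$p$ is orthogonal to all polynomials of degree less than $k$;*
3. *$\|\Delta^rp\|_\infty\le k^{c_0k}\ell^{-r}$ for $0\le r\le k$.*

*The sequence is computable in time polynomial in $\ell$ and the number of bits of precision.*

*Proof.* Choose $a\in\{k,k+1\}$ with $a+P$ even, and define

$$
\chi(x)=Z\,x^{-3/2}(-x^{-2})^a\prod_{1\le d\le2P,\ d\ne P}\Big(1-\frac{d^2}{x^2}\Big),
$$

where $Z$ is fixed by $\chi(P)=1$. At $x=P$ the product has $P$ negative factors, so $Z>0$. Its absolute value there is at least $\prod_{d}|P-d|/P=(P!/P^P)^2\ge e^{-2P}$. The function $\chi$ vanishes at the other integers in $[1,2P]$, and

$$
|\chi(d)|\le4^{-a}e^{2P}\le2^{-k-1}\qquad(d>2P). \tag{12}
$$

Expanding the product gives $\chi(x)=\sum_{j=a}^{2k}(-1)^j\chi_jx^{-3/2-2j}$ with $0\le\chi_j\le k^{O(k)}$. Let $\kappa(x)=x^{-3/2}$. The derivative $\kappa^{(2j)}$ is $x^{-3/2-2j}$ times a constant that is at least one. Therefore $\chi=\Psi(d/dx)\kappa$ for an even real polynomial $\Psi$ such that $\Psi(\mathrm i\xi)$ has nonnegative coefficients, bounded by $k^{O(k)}$.

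By spectral factorization, $\Psi(z)=\Pi(z)\Pi(-z)$ for a real polynomial $\Pi(z)=\sum_j\pi_jz^j$. Here $\pi_j=0$ unless $a\le j\le2k$. Since $|\Pi(\mathrm i\xi)|^2=\Psi(\mathrm i\xi)\le k^{O(k)}$ for $|\xi|\le1$, interpolation gives $|\pi_j|\le k^{O(k)}$.

We realize the $\pi_j$ as moments. Let $\theta\le1/8$, to be chosen below, and put $h=\theta\ell$ and $s_*=\lfloor\ell/2\rfloor$. We seek

$$
p(s)=\ell^{3/4}h^{-1}\psi\Big(\frac{s-s_*}{h}\Big),\qquad\psi(x)=(1-x^2)_+^{k+1}R(x),
$$

where $R$ is a polynomial of degree at most $5k$, subject to

$$
\frac1{j!}\sum_sp(s)\Big(\frac{s-s_*}{\ell}\Big)^j=\ell^{3/4}\pi_j,\qquad0\le j\le5k. \tag{13}
$$

This is a linear system for the coefficients of $R$. Its right-hand sides are $j!\,\pi_j\theta^{-j}$, and its matrix is that of the quadratic form

$$
R\mapsto h^{-1}\sum_i\big(1-(i/h)^2\big)_+^{k+1}R(i/h)^2.
$$

Assume $h\ge2(5k+1)$ and let $g=\lfloor h/(2(5k+1))\rfloor$. For each $0\le i<g$, the $5k+1$ points $(i+jg)/h$, $0\le j\le5k$, lie in $[0,1/2]$ and have spacing $\Omega(1/k)$. By Lagrange interpolation, $|R|$ at one of them is at least $k^{-O(k)}$ times the norm of the coefficient vector. Summing over $i$ shows that the least eigenvalue of the matrix is at least $k^{-O(k)}$, uniformly in $h$. So (13) has a solution, and its coefficients are at most $k^{O(k)}\theta^{-2k}$, with constants independent of $\theta$.

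For $d\ge1$,

$$
B(p,p(\cdot-d\ell))=\ell^{-3/2}\sum_{s,t}p(s)p(t)\,\kappa\Big(d+\frac{t-s}{\ell}\Big).
$$

Expand $\kappa$ about $d$ to order $5k$. By (13), the Taylor polynomial contributes $\sum_{i,j}(-1)^i\pi_i\pi_j\kappa^{(i+j)}(d)=\chi(d)$. On $[1/2,\infty)$ we have $|\kappa^{(r)}|/r!\le3\cdot4^r$, so the remainder is at most

$$
3\,\ell^{-3/2}\|p\|_1^2\,(8\theta)^{5k+1}\le k^{O(k)}\theta^{k}.
$$

Take $\theta=k^{-c_1}$, with $c_1$ a large absolute constant. The remainder is then at most $2^{-k-1}$, and (12) gives property 1. Property 2 follows from (13) and $a\ge k$. The function $\psi$ is $k$ times continuously differentiable, with derivatives bounded by $k^{O(k)}$. For large $c_0$, this gives property 3 and the assumed bound on $h$. The computation consists of finding polynomial roots and solving the linear system. ∎

Subtracting a Newton interpolation polynomial and using properties 2 and 3, we obtain, for every sequence $g$,

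$$
\Big|\sum_sp(s)g(s)\Big|\le k^{c_0k}\,\ell^{k+1}\max_{0\le s<\ell-k}|\Delta^kg(s)|. \tag{14}
$$

### C. Storing a Coloring

A train of these pulses with amplitudes $z_i$ has interaction energy close to $\sum_iz_iz_{i+P}$. After squares are subtracted, the energy rewards periodicity, so the train stores $P$ numbers. We run $P$ trains at separated time scales. The modes are too few to remember the current amplitudes of all of them, so those amplitudes are kept in one additional fast train.

**Theorem 3.** *Assume ETH. For no $c>0$ can Problem 1 with $n=1$ be solved in time $\exp((\log N)^{3-c})$, even with two inputs, $A_q=s_q=1$, and a common safe interval in all safe modes.*

*Proof.* Take a graph with $\nu$ vertices and maximum degree four, and let $P=\lceil(2\nu)^{1/3}\rceil$. Asymptotic notation refers to $P\to\infty$. Set

$$
k=P\lceil\log^2P\rceil,\quad k_0=k\lceil\log^2P\rceil,\quad\Lambda=2P^{4c_0+4},\quad D=\Lambda^{P+3},\quad\Gamma=k^{(c_0+2)k}.
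$$

For large $P$ these satisfy

$$
3^P\le D=2^{o(k)},\qquad\Gamma=2^{o(k_0)},\qquad\Lambda\ge2k_0^{2c_0+2}. \tag{15}
$$

*Step 1: the schedule.* Divide the $D$ time steps into *cells* of $\Lambda$ steps. A *round* consists of $P$ consecutive cells, and a *frame* of $\Lambda$ consecutive cells. For $j=1,\dots,P$, divide the frames into *$j$-slots* of $\Lambda^j$ frames. Cells, frames and slots are numbered from zero.

In cell $i$, the path chooses a *word* $z_i\in\{0,\dots,3^P-1\}$. The $j$th cell of each round belongs to *track* $j$. In the first round of each $j$-slot, the cell of track $j$ is *blank*, meaning that its word is forced to be zero. A *link* is a pair $(i,i+P)$ of nonblank cells. The links connect precisely the nonblank cells of track $j$ within each $j$-slot.

*Step 2: the labels.* Let $p_0$ be the pulse of Lemma 5 with parameters $(P,k_0,\Lambda)$. For $j\ge1$, let $p_j$ be the pulse with parameters $(P,k,\Lambda^j)$, and let $\bar p_j$ be $p_j$ rounded to multiples of $1/\Gamma$. For frame $f$, put

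$$
Y(f)=\sum_{j=1}^Pz^{(j)}(f)\,\bar p_j(f\bmod\Lambda^j),
$$

where $z^{(j)}(f)$ is the word of track $j$ in the second round of that frame. Then $|Y(f)|\le k^{(c_0+1)k}$. Let $\delta^{\rm slow}$ equal $Y(f)$ at the center of frame $f$ and vanish elsewhere. The label sequence is

$$
\delta=\Gamma\,\delta^{\rm fast}+\Lambda^{3/2}\delta^{\rm slow},\qquad\delta^{\rm fast}=\sum_iz_i\,p_0(\cdot-i\Lambda).
$$

Frame centers are $\Lambda^2$ steps apart, so

$$
\tfrac12B(\delta,\delta)=\tfrac12\Gamma^2B(\delta^{\rm fast},\delta^{\rm fast})+\Gamma\Lambda^{3/2}B(\delta^{\rm fast},\delta^{\rm slow})+\tfrac12B(Y,Y). \tag{16}
$$

A vertex of the layered graph stores the time, the current word, the partial sum or completed value of $Y(f)$, and one ternary digit used in Step 6. A word is entered bit by bit in the first quarter of its cell, before the pulse begins, and is reduced modulo $3^P$. The out-degree is thus at most two. We now choose weights that cancel the unwanted terms of (16).

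*Step 3: the fast train.* By property 1 and (15), the first term of (16) is

$$
\tfrac12\Gamma^2B(p_0,p_0)\sum_iz_i^2+\Gamma^2\sum_{\rm links}z_iz_{i+P}+o(1).
$$

The error is at most $\Gamma^2D^42^{-k_0}$. In each cell, add a weight equal to a known multiple of $z_i^2$, so that this expression becomes

$$
-\tfrac12\Gamma^2\sum_{\rm links}(z_i-z_{i+P})^2+o(1). \tag{17}
$$

*Step 4: the mixed term.* The second term of (16) is a sum of known multiples of $z_iY(f)$. If cell $i$ lies in frame $f$ after its second round, then both factors are stored in the vertex, and we cancel the term with a weight.

In every other case, the cell is at distance at least $\Lambda^2/4$ from the center $s_f$ of frame $f$. On that cell, the differences of order $k_0$ of $s\mapsto|s-s_f|^{-3/2}$ are at most $(k_0+1)!\,(4/\Lambda^2)^{k_0}$. By (14), the pairing of this sequence with the pulse is at most

$$
\Lambda\big(k_0^{c_0+2}/\Lambda\big)^{k_0}\le\Lambda\,2^{-k_0}.
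$$

The number of such terms and all their other factors are $2^{o(k_0)}$. Their sum is therefore $o(1)$.

*Step 5: the slow trains.* Call a path *consistent* if $z_i=z_{i+P}$ on all links. On a consistent path, track $j$ has a single word $w_{j,a}$ in the nonblank cells of $j$-slot $a$. Up to rounding,

$$
Y=\sum_{j,a}w_{j,a}\,p_j(\cdot-a\Lambda^j).
$$

Since $\sum_{s\ne0}|s|^{-3/2}<6$, the rounding changes $B(Y,Y)$ by $O(DP3^Pk^{(c_0+1)k}/\Gamma)=o(1)$.

For $j<j'$, apply (14) to $p_j$, taking for $g$ a translate of $p_{j'}$ convolved with $|s|^{-3/2}\mathbf 1[s\ne0]$. By property 3, any translates of $p_j$ and $p_{j'}$ have interaction at most

$$
6\,k^{2c_0k}\Lambda^{j(k+1)-j'k}\le6D\,2^{-k}.
$$

The total interaction between different tracks is thus $o(1)$. Within each track, use property 1. In the last round of each $j$-slot, add a weight equal to a known multiple of the square of the word of track $j$. We choose these multiples so that, on consistent paths, the third term of (16) becomes

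$$
-\tfrac12\sum_{j,a}(w_{j,a}-w_{j,a+P})^2+o(1), \tag{18}
$$

where the sum runs over pairs of existing slots.

On an arbitrary path, the third term of (16) and these weights total at most $k^{(2c_0+3)k}=o(\Gamma^2)$ in absolute value. By (17), every inconsistent path has energy below $-1$.

Call a consistent path *periodic* if $w_{j,a}$ depends only on $j$ and $a\bmod P$. With the weights chosen so far, we have shown that

$$
\mathcal E=o(1)\ \text{ on periodic paths},\qquad\mathcal E\le-\tfrac12+o(1)\ \text{ on all other paths}. \tag{19}
$$

Periodic paths realize every array of $P^2$ words, that is, every array of $P^3$ ternary digits.

*Step 6: checking the coloring.* Greedily divide the input graph into five independent sets, and split these into independent sets of size at most $P^2$. There are at most $\nu/P^2+5\le P$ of them. Give each set its own track, and give each of its vertices its own pair consisting of a residue modulo $P$ and a digit position. A periodic path then assigns one of three colors to every vertex, and every assignment occurs.

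The endpoints of an edge lie on tracks $j<j'$, with residues $a$ and $a'$. The $j'$-slot numbered $a'$ contains a $j$-slot whose number is congruent to $a$. In that $j$-slot, reserve a round that is not the first of its frame. Since $\Lambda>2\nu$, different edges can be given different rounds. During the reserved round, remember the digit of the first endpoint, and add weight $-1$ if the digit of the second endpoint equals it. By (19), the maximal energy is $o(1)$ if the graph is 3-colorable, and at most $-1/2+o(1)$ otherwise.

*Step 7: size.* The layered graph has $k^{O(k)}$ edges, and its labels and weights are bounded by $k_0^{O(k_0)}$. Lemma 4 gives an instance of size $N$, constructed in time $N^{O(1)}$, with

$$
\log N=O(k_0\log k_0)=O(P\log^5P).
$$

An algorithm with running time $\exp((\log N)^{3-c})$ would decide 3-colorability in time $2^{o(P^3)}=2^{o(\nu)}$, contrary to Fact 1. ∎

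The same construction shows, with no complexity assumption, that the exponent in Theorem 1 is sharp.

**Corollary 1.** *For arbitrarily large $N$, there are scalar instances of size $N$ in which the statistics reachable at one time require $\exp((\log N)^{3-o(1)})$ balls of radius $1/N$ to cover in $L^1$.*

*Proof.* Omit Step 6, and fix one periodic path for each of the $3^{P^3}$ arrays. Stop these paths after $D/2$ layers. At least $3^{P^3}/(2N^2)$ of them are then in the same mode and have probabilities of having avoided the unsafe mode that agree to within $\epsilon$.

Take two such paths, with statistics $\sigma$ and $\sigma'$. The first half of the first path, followed by the second half of the second, is a path that is not periodic. By (9) and (19), its safety probability is lower than that of the second path by $\Omega(M^{-62})\ge4\epsilon$. The two have the same continuation, so the difference is also at most $\epsilon+\|\sigma-\sigma'\|_1$. Hence $\|\sigma-\sigma'\|_1\ge3\epsilon\ge3/N$, and no ball of radius $1/N$ contains both statistics. ∎

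## V. Hardness in Dimension Two

Lemma 2 relies on the fact that an intersection of intervals has two endpoints. An intersection of half-planes can have many corners, and each corner can hold a bit. Removing disjoint caps is the classical way to bound the entropy of convex sets from below [22]. Recording an assignment by eliminating hidden alternatives is familiar from reductions for finite models [8], [23]. We combine these two ideas.

**Theorem 4.** *For every fixed $n\ge2$, Problem 1 is PSPACE-hard and can be solved in space $N^{O(1)}$. For $n=2$, hardness holds with two inputs, one invertible matrix $A$ and one noise level for all modes, and $K_q=[-3,3]^2$ for all $q$.*

*Proof.* Take a formula as in Fact 2 with $\nu\ge2$ variables. Let $m=2\nu$, and let $O$ be the rotation by $\pi/m$. First consider the ideal system

$$
x_t=O^tx_0+d_t,\qquad x_0\sim\gamma,\qquad d_0=0,\qquad d_t\in\{0,2e_1\},
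$$

where the mode determines $d_t$ and $C_q=0$. We call a step with $d_t=2e_1$ a *cut*. It imposes the constraint $\langle x_0,n_t\rangle\le1$, where $n_t=O^{-t}e_1$. If $|x_0|\le2$, no other constraint from the square can be violated at any step.

Time is divided into revolutions of $2m$ steps. In the first revolution, every even step is a cut. This restricts $x_0$ to a regular $m$-gon $\mathcal P$ of inradius one, which lies in the disk of radius two.

A cut in one of the $m$ odd directions removes a corner of $\mathcal P$. These corners are disjoint, because the directions with $\langle x_0,n_t\rangle>1$ are cyclically consecutive and, for $x_0\in\mathcal P$, include no even direction. By symmetry, the corners have a common Gaussian mass $a$. Each is a triangle of base $2\tan(\pi/(2m))$ and height $1/\cos(\pi/m)-1$, so $a=\Omega(m^{-3})$. Assign one corner to each literal.

Next there is one revolution for each variable, in the prescribed order. When the direction of one of its literals first comes up, the input or a fair mode transition decides whether to cut, according to who sets that variable. The other literal is cut if and only if the first was not. We declare the literal that was cut to be true.

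Finally there is one revolution for each clause. The input decides whether to cut each of its literals, and the last one is cut automatically if no earlier one was cut in this revolution. The mode only needs to store the time, $d_t$, $d_{t-1}$ and one further bit.

The mode sequence is independent of $x_0$. Given this sequence, the safety probability is

$$
\gamma(\mathcal P)-a\cdot(\text{number of distinct corners cut}).
$$

The variable revolutions cut exactly $\nu$ corners. The clause revolutions can avoid cutting a new corner if and only if the assignment satisfies the formula. The value of the ideal system is therefore $\gamma(\mathcal P)-\nu a$ in the first case of Fact 2, and at most $\gamma(\mathcal P)-(\nu+\tfrac12)a$ in the second.

To obtain a system as in Definition 1, choose a small $\zeta$ with $1/\zeta$ an integer. Let $A$ be a rational matrix with denominators $O(1/\zeta)$ and $\|A-O\|\le\zeta$. Use noise level $\zeta$ and drift $d_t-Ad_{t-1}$. If $T\zeta\le1$, then for every mode sequence the state differs from the ideal state by $O(T\zeta)$ in expectation at each time. The ideal state is within $\sqrt\zeta$ of the boundary of the square with probability $O(\sqrt\zeta)$. By Markov's inequality and a union bound, every safety probability changes by $O(T^2\sqrt\zeta)$.

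Inverse polynomial values of $\zeta$ and $\epsilon$ therefore preserve the gap. The numbers $\gamma(\mathcal P)$ and $a$ can be computed to the required accuracy by planar quadrature. This proves hardness for $n=2$. For larger fixed $n$, append coordinates that are constant in the ideal system, which multiplies the ideal value by a known constant.

For the space bound, divide the safe boxes into cells of diameter $N^{-c}$, and let the dynamics and the sensor act on cell centers. Average the observation density over similar cells of a cube of polynomial size, and merge the observations outside the cube into one symbol. For a large constant $c$ and a large enough cube, each step changes by at most $\epsilon/(4T)$ in total variation while the state is safe. The result is a finite POMDP with $N^{O(1)}$ states and observations, whose entries can be approximated in polynomial time. Depth-first evaluation of its history tree takes polynomial space [8]. ∎

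## VI. Example

The temperature regulation problem of [5] has dynamics

$$
x_{t}=(1-b)x_{t-1}+cq_{t}+bx_a+sv_t .
$$

The heater mode $q_t\in\{0,1\}$ is observed and responds randomly to the input. The temperature is measured with Gaussian noise, and the safe set is $[17.5,22]$. After the measurement is rescaled, this is a scalar system as in Definition 1.

Theorem 2 therefore gives a controller together with certified lower and upper bounds on the maximal safety probability. The guarantee refers to the exact indicator of the safe set and to continuous observations. It thus avoids the loss of the lower bound that [5] reports when the indicator is replaced by a Gaussian sum. The running time stays quasi-polynomial when the noise levels and the rate $b$ decrease polynomially with the horizon, as they do under faster sampling.

We have not implemented the algorithm, and the constants in its analysis are large. Theorems 3 and 4 use many modes, so they do not assert that this two-mode benchmark is hard.

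## VII. Conclusion

For switched Gaussian systems with observed modes, state-independent switching and box-shaped safe sets, the complexity of safety verification changes abruptly between dimensions one and two. In dimension one, PBVI solves the problem in time $\exp(O(\log^3N))$, and under ETH no method improves the exponent 3. In dimension two, no quasi-polynomial algorithm exists unless all of PSPACE can be solved in quasi-polynomial time. Low dimension alone therefore does not give the polynomial running time available under full observation.

Our lower bounds need inverse polynomial accuracy and a growing number of modes. It remains open whether planar systems are tractable at constant accuracy, and whether scalar systems with two modes can be solved in time $N^{O(1)}$.
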